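# Fair Outcomes in Online Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

En, Faenza, Lodi and Muñoz (2026) assign capacitated facilities to agents who arrive in batches, and require similar agents in a batch to have similar *expected* values. We ask what it costs to make their *realized* values similar. We require the $L^p$ norm of the realized gap between two agents to be at most their distance divided by a fairness coefficient $\gamma$. Thus $p=1$ bounds the expected gap, and $p=\infty$ is ex-post fairness. For every $p\in[1,\infty]$, we prove that the worst-case price of this requirement is
$$\Theta_p\big(\max\{1,\ (\gamma/\underline d)^p,\ \gamma S^{1-1/p}\}\big),$$
where $S$ is the batch size and $\underline d$ is the minimum distance between types with different resource needs. The price is therefore bounded in $S$ exactly when $p=1$. In that case it is $(1+o(1))\gamma/\underline d$ as $\gamma/\underline d\to\infty$, which cannot be improved even for ex-ante fairness. Finally, an online algorithm attains the optimal fair welfare up to $O(\sqrt T)$ regret over $T$ batches, without ever exceeding a capacity.

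## 1 Introduction

When indivisible resources are scarce, fairness is usually sought through a lottery. En, Faenza, Lodi and Muñoz (2026), henceforth En et al., take this approach to problems such as refugee resettlement. If agents $i$ and $j$ of the same batch receive random values $Y_i$ and $Y_j$, they require
$$\gamma\,\big|\mathbb E Y_i-\mathbb E Y_j\big|\le d(i,j),\tag{1}$$
where $d$ measures how different the agents are. They show that (1) costs a bounded factor in welfare.

Constraint (1) says little about what the agents observe after the draw. Two nearly identical families may hold the same fifty-fifty lottery between a good location and a poor one. Under independent draws, half of the time one does well and the other badly. En et al. set aside ex-post fairness, which would prevent this, because it can force everyone to remain unmatched.

There is a range of requirements between these two. One can move the absolute value in (1) inside the expectation, and then penalize large gaps more heavily by taking higher moments. The batched model suits such requirements. Fairness is imposed within a batch while capacity is shared over the horizon, so the draws of a batch can be strongly correlated and their consumption still averages out. This leads to our question:

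> *How much of the fairness of a lottery can be guaranteed for its outcome while keeping the price of fairness bounded?*

We call a joint lottery *$(p,\gamma)$-fair* if $\gamma\|Y_i-Y_j\|_p\le d(i,j)$ for all pairs in the batch, and we answer the question for every $p$.

### Main Contributions

**1. The Price of Every Moment.** We prove upper and lower bounds that match in $\gamma$, $\underline d$ and $S$.

**Theorem** (Informal version of Theorem 1). *The price of $(p,\gamma)$-fairness is $\Theta_p(\max\{1,(\gamma/\underline d)^p,\gamma S^{1-1/p}\})$.*

For fixed $\gamma\le\underline d$, the expected gap can be controlled at constant price, the root-mean-square gap at price $\Theta(\sqrt S)$, and the largest gap at price $\Theta(S)$. The bounds do not depend on the numbers of facilities, resources or types.

**2. Sharper Bounds for the Expected Gap.** For $p=1$ we identify the leading constant at both ends of the range of $\gamma$.

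**Theorem** (Informal version of Theorem 2). *Uniformly in $S$, the price of $(1,\gamma)$-fairness is $(1+o(1))\gamma/\underline d$ as $\gamma/\underline d\to\infty$. It tends to $1$ as $\gamma\to0$ with $\gamma\le \underline d$.*

For the weaker constraint (1) and $\gamma\ge1/2$, En et al. bound the price by $4\gamma\max\{1/\underline d,\overline b,4/3\}$, where $\overline b$ is the largest consumption of a resource by one agent. We strengthen the fairness guarantee, remove $\overline b$, and obtain the optimal constant for large $\gamma/\underline d$. For moderate parameters their numerical constant is smaller than ours.

**3. Online Algorithm with Hard Capacities.** The offline benchmark imposes capacities in expectation. Over a long horizon, this relaxation makes little difference.

**Theorem** (Informal version of Theorem 3). *For every $p$, a $(p,\gamma)$-fair online algorithm that solves one polynomial-size linear program per batch has regret $O(\sqrt T)$ and never exceeds a capacity.*

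### Technical Overview

**Bounding the Expected Gap.** By duality, we may assume that facilities have prices and that we want to maximize value minus price. If all agents take their favorite facility from a common menu, their realized values are automatically Lipschitz. However, an expensive menu is wasted on agents of low value, and a cheap one fails agents of high value. We therefore offer nested menus with geometrically decreasing prices, and each agent stops at a random one.

Each menu can add order $d(i,j)$ to the expected gap, and the number of menus is unbounded. The main idea is that an agent who stops with small probability $\phi$ is served only with probability of order $\phi^2$, and is otherwise discarded. The contribution of each menu can then be charged to the probability of stopping there, and these probabilities sum to at most one. Discarding loses little, because an agent who is served early receives a geometrically larger value.

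**Bounding Higher Moments.** To make large gaps impossible between very close agents, we let the stopping probability change only across long intervals that contain no agent's value. Such intervals exist unless many agents value the menu highly. In that case we can afford to serve everyone from it. Balancing the two cases gives $S^{1-1/p}$, and a chain of agents with slowly decreasing values shows that this is optimal.

### Related Work

Lipschitz individual fairness is due to Dwork et al. (2012), and the price of fairness is studied in general by Bertsimas et al. (2011). Our model, and the closest earlier result, are those of En et al. Gupta and Kamble (2021) impose individual fairness across time. Xue et al. (2026) bound the cost of an ex-ante Lipschitz constraint in contextual bandits.

Comparing realized outcomes under shared randomness is an established idea. It underlies the rounding of Kleinberg and Tardos (2002), the correlated school lotteries of Ashlagi and Shi (2014), and pairwise fair clustering (Brubach et al., 2020). Wu et al. (2022) use the $p=1$ condition for binary classifiers, where one common threshold converts ex-ante fairness into it without loss. No such conversion exists here (Examples 2.1 and 2.2). A standard alternative is to make the choice of facility itself stable, through a soft-max rule. This loses a logarithm of the number of options (Epasto et al., 2020), which our construction avoids.

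For other fairness criteria, the tension between ex-ante and realized guarantees is studied by Aziz et al. (2024), Chen and Long (2026), and Dütting et al. (2026). We know of no earlier bounds on the price of Lipschitz constraints on moments of realized gaps in capacitated allocation.

The online part uses known tools. The primal-dual analysis follows Balseiro et al. (2020) and En et al., with exponential weights on resources as in Badanidiyuru et al. (2018). The linear program and its rounding parallel metric labeling on a line (Chekuri et al., 2004).

### Organization

Section 2 sets up the model. Section 3 proves Theorem 1, Section 4 proves Theorem 2, and Section 5 treats the online problem. The appendices contain the proofs of the supporting results.

## 2 Preliminaries

**Input.** There are finite sets $V$ of facilities and $U$ of types, and $N$ resources with a positive integer capacity vector $B_0$. We add a null facility $0$, meaning "unmatched", and write $V_0=V\cup\{0\}$. A type $u$ has weights $w_u:V_0\to[0,1]$ and consumption $b_u:V_0\to\mathbb N^N$, both zero at the null facility. Agents arrive in $T$ batches of size $S\ge2$, and we index $w$, $b$ and $d$ by agents as well as by types. Offline, the types are arbitrary. Online, they are i.i.d. from an unknown distribution $F$.

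**Assumptions and Notation.** As in En et al., $d$ is a metric on types with the following properties.

- **(A1)** $d(u,u')\ge\|w_u-w_{u'}\|_\infty$.
- **(A2)** If $b_u\ne b_{u'}$, then $d(u,u')\ge\underline d$.

We take $\underline d\in(0,1]$. If all types have the same consumption, we may take $\underline d=1$. Let $\rho=B_0/(TS)$, let $\overline b$ be the largest entry of any $b_u(v)$, and let $r=\min\{1,\min_\ell\rho_\ell/\overline b\}$. For $p=\infty$ we set $1/p=0$, and $z^p$ means $0$, $1$ or $\infty$ according as $z<1$, $z=1$ or $z>1$.

**Allocations and Constraints.** A *joint lottery* for a batch is a distribution over maps $\sigma$ from its agents to $V_0$. Agent $i$ realizes the value $Y_i=w_i(\sigma_i)$. The lottery is *$(p,\gamma)$-fair*, for $\gamma>0$, if
$$\gamma\,\|Y_i-Y_j\|_p\le d(i,j)\qquad\text{for all agents } i,j\text{ of the batch}.\tag{2}$$
Here $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$, and $\|Z\|_\infty$ is the essential supremum. The fair lotteries for batch $t$ form a polytope $\mathcal X_t$, which contains the empty assignment. An online algorithm must draw the assignment of batch $t$ from a lottery in $\mathcal X_t$ before seeing the next batch. Its total consumption must be at most $B_0$ with probability one.

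**Benchmarks.** Let $\mathit{FAIR}_p$ be the largest expected total value of a choice of lotteries from $\mathcal X_1,\dots,\mathcal X_T$ whose expected total consumption is at most $B_0$. Dropping (2) gives the benchmark $\mathit{UNF}$ of En et al. The *price of $(p,\gamma)$-fairness* is
$$\mathrm{PoF}_p=\sup\ \mathit{UNF}/\mathit{FAIR}_p,$$
taken over all instances with the given $\gamma,\underline d,S$ and with $\mathit{UNF}>0$.

Online, regret is measured against $\mathit{FLU}_p(F)=\mathbb E_F[\mathit{FAIR}_p]$. This bounds the reward of every fair online algorithm. Indeed, given the arrivals, the law of each batch's assignment is a mixture of fair lotteries, and so is fair.

**Discussion.** Condition (2) implies (1) and becomes stronger as $p$ grows. Already for $p=1$, identical agents realize identical values, and $\Pr[|Y_i-Y_j|\ge x]\le d(i,j)/(\gamma x)$. Moreover, (1) then holds with $\varphi(Y)$ in place of $Y$ for every 1-Lipschitz function $\varphi$. The guarantee therefore does not rely on the agents being risk neutral.

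### 2.1 Examples

**Example 2.1. Correlating the draws is not enough.** Two identical agents value two facilities at $1$ and $1/2$. One receives the first facility with probability $1/2$ and is otherwise unmatched. The other always receives the second facility. This satisfies (1) for every $\gamma$, but the realized gap is $1/2$ under every coupling.

**Example 2.2. The optimal values differ.** Two agents value one abundant facility at $1$ and $1-\epsilon$, where $\epsilon\le1/2$, and their distance is $\epsilon$. Serving them with probabilities $1-\epsilon$ and $1$ satisfies (1) and yields $2-2\epsilon$. However, the realized gap is at least $\epsilon$ whenever anyone is served, so $\mathit{FAIR}_1\le2/\gamma$.

## 3 Bounding the Price of Fair Outcomes

**Theorem 1.** *Let $p\in[1,\infty]$ and $\Phi=\max\{1,(\gamma/\underline d)^p,\gamma S^{1-1/p}\}$. Then*
$$c_p\,\Phi\ \le\ \mathrm{PoF}_p\ \le\ 224\,\Phi,$$
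*where $c_1=1$ and $c_p=(1-1/p)/48$ for $p>1$.*

We first replace capacities by prices. Given $\mu\in\mathbb R^N_+$, the *cost* of assigning $v$ to $i$ is $c_i(v)=\mu^\top b_i(v)$. The *profit* of a joint lottery is $\mathbb E\sum_i(w_i(\sigma_i)-c_i(\sigma_i))$. The lemmas of this section are proved in Appendix A.

**Lemma 4.** *Let $\alpha>0$. Suppose that for every $\mu\ge0$, every batch has a $(p,\gamma)$-fair lottery with profit at least $\sum_i\max_{v\in V_0}(\alpha w_i(v)-c_i(v))$. Then $\mathit{FAIR}_p\ge\alpha\,\mathit{UNF}$.*

A *class* is a maximal set of agents in a batch with the same consumption. Its agents share one cost function $c$. Define
$$h_i=\max\{w_i(v):v\in V_0,\ c(v)\le\alpha w_i(v)\}.$$
Since the null facility is available, a maximizer of $\alpha w_i-c$ satisfies $c(v)\le\alpha w_i(v)$. Hence
$$\max_v\,(\alpha w_i(v)-c(v))\le\alpha h_i.\tag{3}$$

Algorithm 1 handles one class. It has parameters $\alpha>0$, $R\ge2$, $\eta\in(0,1/2]$ and a real number $n>0$. It is built from the following objects.

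- **Menus.** Let $\theta_k=R^{-k}$. Choose $K\ge1$ with $R\theta_K\le h_i$ whenever $h_i>0$. For each *level* $k\in[K]$, put
$$A_k=\{v\in V_0:c(v)\le\alpha R^2\theta_k\},\qquad m_k(i)=\max_{v\in A_k}w_i(v).$$
The value $m_k(i)$ is nonnegative and nonincreasing in $k$.

- **Crowding.** Agent $i$ is *active* at level $k$ if $m_k(i)>\theta_k$. Let $k^*$ be the first level with at least $n$ active agents, and let $k^*=\infty$ if there is none. We call $k^*$ *crowded*, call the earlier levels *ordinary*, and delete the later ones.

- **Stopping probabilities.** At the crowded level, $\phi_k(i)=1$ for all $i$. At an ordinary level with no active agent, $\phi_k(i)=0$ for all $i$. At any other ordinary level, let $z_i$ be $\log_R(m_k(i)/\theta_k)$ clipped to $[0,1]$. The points $z_i$ cut $[0,1]$ into intervals. Let $G$ be the union of those of length at least $1/(4n)$, and set $\phi_k(i)=|G\cap[0,z_i]|/|G|$, where $|\cdot|$ denotes total length.

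- **Service probabilities.** Let $g(x)=x\min\{1,x/\eta\}$.

> **Algorithm 1: Descending menus**
>
> For each level $k=1,\dots,\min\{K,k^*\}$:
> 1. Draw a new independent uniform $\xi_k\in(0,1)$, common to all agents.
> 2. Each remaining agent with $\xi_k\le\phi_k(i)$ *stops* and leaves the process.
> 3. If also $\xi_k\le g(\phi_k(i))$, she is *served* with her favorite facility in $A_k$, so that $Y_i=m_k(i)$.
>
> Agents who are never served receive the null facility.

Fix two agents $i,j$ of the class and let $\delta=\|w_i-w_j\|_\infty$. Define $\Gamma_{ij}=\delta$ if both are served at the same level, and $\Gamma_{ij}=\max\{Y_i,Y_j\}$ otherwise. Since $|m_k(i)-m_k(j)|\le\delta$, we have $|Y_i-Y_j|\le\Gamma_{ij}$.

**Lemma 5.** *Algorithm 1 satisfies*
$$\mathbb E\,\Gamma_{ij}\le\Big(1+\frac{16}{\eta\ln R}\Big)\delta\qquad\text{and, for every draw,}\qquad\Gamma_{ij}\le\Big(1+\frac{4n}{\ln R}\Big)\delta.$$
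*If $n\le1$, then $\Gamma_{ij}\le\delta$ for every draw.*

**Lemma 6.** *Algorithm 1 gives every agent $\mathbb EY_i\ge(1-\eta)h_i$. Its expected total cost is at most $\alpha R^2(1+2S/n)\sum_i\mathbb EY_i$.*

Lemmas 5 and 6 use only that $w_i\le1$ and $w_i(0)=0$. They remain valid for negative weights, which we need in Section 4. The next two lemmas give the lower bounds. For $p>1$, write $p'=(1-1/p)^{-1}$.

**Lemma 7.** *We have $\mathrm{PoF}_p\ge(\gamma/\underline d)^p$. The bound $\gamma/\underline d$ holds even if only (1) is imposed.*

**Lemma 8.** *Let $p>1$, and let $n$ be an integer with $3p'S^{1/p}/\gamma\le n\le S$. There is an instance with one facility, one resource, unit consumption and $\rho=n/S$ in which $\mathit{FAIR}_p\le(8n/S)\,\mathit{UNF}$.*

*Proof of Theorem 1.* For the upper bound, assume $\Phi<\infty$ and set
$$q=\frac1{56\Phi},\qquad\alpha=\frac q4,\qquad R=2,\qquad\eta=\frac12,\qquad n=8qS.$$
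Fix $\mu$ and a batch, and toss one coin for the whole batch. With probability $q$, run Algorithm 1 on every class. Otherwise, leave everyone unmatched.

By Lemma 6, the expected cost of a run is at most a fraction $q+1/4\le1/2$ of its expected value, and that value is at least $\frac12\sum_ih_i$. The lottery thus has profit at least $\frac q4\sum_ih_i=\alpha\sum_ih_i$. By (3), this is the profit required in Lemma 4.

To check fairness, note that $q^{1/p}\le\underline d/\gamma\le1/\gamma$. For $p=\infty$, this holds because $\Phi<\infty$. There are three cases.

- If $i$ and $j$ lie in different classes, then $\|Y_i-Y_j\|_p\le q^{1/p}\le d(i,j)/\gamma$ by (A2).
- If they lie in the same class and $n\le1$, then $\|Y_i-Y_j\|_p\le q^{1/p}\delta\le d(i,j)/\gamma$ by Lemma 5 and (A1).
- If they lie in the same class and $n>1$, Lemma 5 gives $\|Y_i-Y_j\|_1\le48q\delta$ and $\|Y_i-Y_j\|_\infty\le7n\delta=56qS\delta$. Therefore
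$$\|Y_i-Y_j\|_p\le\|Y_i-Y_j\|_1^{1/p}\,\|Y_i-Y_j\|_\infty^{1-1/p}\le56qS^{1-1/p}\delta\le d(i,j)/\gamma.$$

Lemma 4 now gives $\mathrm{PoF}_p\le1/\alpha=224\Phi$.

For the lower bound, $\mathrm{PoF}_p\ge1$ and Lemma 7 cover the first two terms of $\Phi$. This settles $p=1$. For $p>1$, let $n_0=3p'S^{1/p}/\gamma$. If $n_0<1$, then $S^{1/p}<\gamma$, so the third term is at most $\gamma^p$ and is dominated by the second. Otherwise take $n=\lceil n_0\rceil\le2n_0$. Then $\mathrm{PoF}_p\ge S/(8n)$, by Lemma 8 if $n\le S$ and trivially if $n>S$. Finally, $S/(8n)\ge\gamma S^{1-1/p}/(48p')$. ∎

**The role of scarcity.** Suppose $\gamma\le1$. With probability $r$, give every agent of the batch her favorite facility, and otherwise serve nobody. This lottery is ex-post fair by (A1), meets the capacities in expectation, and earns at least $r\,\mathit{UNF}$. For fixed $p>1$ and large $S$, Lemma 8 with $n=\lceil rS\rceil$ shows that no guarantee better than $8r+o(1)$ is possible. So for $p>1$ and large batches, this all-or-nothing lottery is worst-case optimal up to a constant. For $p=1$, Theorem 1 gives a guarantee that does not depend on $r$ at all.

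## 4 Sharper Bounds for the Expected Gap

**Theorem 2.** *Let $\kappa=\gamma/\underline d$. The following bounds hold with absolute implied constants.*

*(a) As $\kappa\to\infty$, we have $\kappa\le\mathrm{PoF}_1\le\big(1+O(1/\sqrt{\log\kappa})\big)\kappa$.*

*(b) If $\kappa\le1$, then $\mathrm{PoF}_1\le1+O(\gamma^{1/4})$.*

By Lemma 7, the worst-case prices of (1) and of $(1,\gamma)$-fairness are therefore asymptotically equal in both limits. Example 2.2 shows that they can still differ on a particular instance. We do not claim that the two error terms are optimal.

Part (b) needs a variant of Algorithm 1 in which agents take costs into account when choosing from a menu. It is analyzed in Appendix B.

**Lemma 9.** *Let $\epsilon\in(0,1/4]$. For every $\mu\ge 0$, every class has a joint lottery with profit at least $\sum_i\max_v((1-3\epsilon)w_i(v)-c(v))$ and with $\mathbb E|Y_i-Y_j|\le60\epsilon^{-4}\|w_i-w_j\|_\infty$ for all $i,j$.*

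*Proof of Theorem 2.* (a) The lower bound is Lemma 7. For the upper bound, let $\kappa\ge e^{12}$ and set
$$R=\kappa^{1/3},\quad\eta=\frac1{\sqrt{\ln R}},\quad n=2S,\quad q=\frac1{(1+16\eta)\kappa},\quad\alpha=q(1-\eta)\Big(1-\frac2R\Big).$$
As before, run Algorithm 1 on all classes with probability $q$.

By Lemma 5, the expected gap within a class is at most $q(1+16\eta)\delta\le\delta/\gamma$. Across classes it is at most $q\le\underline d/\gamma$. So the lottery is $(1,\gamma)$-fair.

Since $\alpha\le1/\kappa$, the cost fraction in Lemma 6 is $2\alpha R^2\le2/R$. The profit is therefore at least $\alpha\sum_ih_i$. By (3) and Lemma 4, $\mathrm{PoF}_1\le1/\alpha=(1+O(\eta))\kappa$.

(b) By Theorem 1, we may assume $\gamma\le12^{-4}$. Apply Lemma 9 to each class with $\epsilon=3\gamma^{1/4}$. Pairs within a class satisfy (2) because $60\epsilon^{-4}\le1/\gamma$. Pairs in different classes satisfy it because their gap is at most $1\le\underline d/\gamma$. Lemma 4 gives $\mathit{FAIR}_1\ge(1-9\gamma^{1/4})\,\mathit{UNF}$. ∎

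## 5 Online Algorithm and the Price of Learning

Algorithm 1 certifies that good fair lotteries exist. Online, we optimize over all of $\mathcal X_t$. Although a joint lottery has exponentially many coordinates, its marginals have a compact description. Proofs omitted from this section are in Appendix C.

**Lemma 10.** *Distributions $x_1,\dots,x_S$ on $V_0$ are the marginals of a $(p,\gamma)$-fair lottery if and only if each pair $x_i,x_j$ separately has a coupling that satisfies (2). A fair lottery of maximum profit can thus be found by a linear program with $O(S^2|V|^2)$ variables and constraints, and sampled with one uniform random number.*

> **Algorithm 2: Online allocation with fair outcomes**
>
> Set $s=r\sqrt{8\ln(N+1)/T}$. For $t=1,\dots,T$:
> 1. If some resource has fewer than $S\overline b$ units left, leave all remaining agents unmatched and halt.
> 2. Let $\lambda_t$ be the distribution on $\{0,\dots,N\}$ with $\lambda_{t\ell}\propto\exp(s\sum_{t'<t}y_{t'\ell})$. Set $\mu_{t\ell}=\lambda_{t\ell}/\rho_\ell$ for $\ell\in[N]$.
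> 3. Observe the batch. Sample its assignment from a lottery in $\mathcal X_t$ of maximum profit at prices $\mu_t$.
> 4. Let $Z_t$ be the realized consumption. Set $y_{t0}=0$ and $y_{t\ell}=Z_{t\ell}/(S\rho_\ell)-1$ for $\ell\in[N]$.

**Theorem 3.** *For every $p\in[1,\infty]$ and every $F$, Algorithm 2 is $(p,\gamma)$-fair, never exceeds a capacity, and has expected reward at least*
$$\mathit{FLU}_p(F)-\frac Sr\Big(1+\sqrt{\tfrac12T\ln(N+1)}\Big).$$
*Moreover, $\mathit{FLU}_p(F)\ge\mathbb E_F[\mathit{UNF}]/\mathrm{PoF}_p$.*

*Proof.* Steps 1 and 3 give feasibility and fairness. The last statement follows from the definition of $\mathrm{PoF}_p$.

Let $D(\mu)$ be $S\mu^\top\rho$ plus the expected maximum profit of a fair lottery for a random batch. Weak duality gives $\mathit{FLU}_p\le TD(\mu)$ for all $\mu\ge0$.

Let $\tau$ be the number of batches processed, and let $W_t$ be the realized value of batch $t$. Both $\mu_t$ and the event $\{t\le\tau\}$ are determined before batch $t$ arrives. On that event, since $S\lambda_t^\top y_t=\mu_t^\top(Z_t-S\rho)$,
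$$\mathbb E[W_t-S\lambda_t^\top y_t\mid\text{past}]=D(\mu_t)\ge\mathit{FLU}_p/T.\tag{4}$$

All $y_{t\ell}$ lie in $[-1,1/r-1]$, an interval of length $1/r$. For any such sequence, the exponential-weights bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) states that
$$\max_\ell\sum_{t\le\tau}y_{t\ell}-\sum_{t\le\tau}\lambda_t^\top y_t\le\frac{\ln(N+1)}s+\frac{s\tau}{8r^2}\le\frac1r\sqrt{\tfrac12T\ln(N+1)}.$$
The maximum on the left is at least $T-\tau-1/r$. If $\tau=T$, take $\ell=0$. Otherwise take the resource that caused the halt, whose consumption exceeds $TS\rho_\ell-S\overline b$.

Summing (4) now gives
$$\mathbb E\sum_{t\le\tau}W_t\ge\frac{\mathbb E\tau}T\,\mathit{FLU}_p+S\,\mathbb E[T-\tau]-\frac Sr\Big(1+\sqrt{\tfrac12T\ln(N+1)}\Big).$$
The claim follows because $\mathit{FLU}_p\le TS$. ∎

The dependence on $S$ in Theorem 1 persists under i.i.d. arrivals, so no online algorithm can avoid it.

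**Proposition 11.** *Fix $1<p<\infty$ and $\gamma>0$. For every $S$ there are $F$ and $\rho$ such that, for every $T$,*
$$\mathit{FLU}_p(F)\le O_{p,\gamma}\big(S^{1/p-1}\big)\,\mathbb E_F[\mathit{UNF}].$$

## Appendix A: Proofs Omitted from Section 3

*Proof of Lemma 4.* The linear program defining $\mathit{FAIR}_p$ is feasible and bounded. By strong duality, there is $\mu\ge0$ with
$$\mathit{FAIR}_p=\mu^\top B_0+\sum_t\big(\text{maximum profit in }\mathcal X_t\text{ at prices }\mu\big).$$
Let $x_i^*$ be the marginals of an optimal solution of $\mathit{UNF}$. Their total expected cost is at most $\mu^\top B_0$. Summing the hypothesis over all batches gives
$$\mathit{FAIR}_p\ge\mu^\top B_0+\sum_i\sum_vx_i^*(v)\big(\alpha w_i(v)-c_i(v)\big)\ge\alpha\,\mathit{UNF}.\qquad∎$$

Before proving Lemmas 5 and 6, we record the properties of the stopping probabilities.

**Lemma 12.** *Let $k$ be an ordinary level.*

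*(i) If $m_k(i)\le\theta_k$, then $\phi_k(i)=0$. If $m_k(i)\ge R\theta_k$, then $\phi_k(i)=1$.*

*(ii) If $m_k(i)\ge m_k(j)$, then*
$$0\le\phi_k(i)-\phi_k(j)\le\frac{2\delta}{\max\{m_k(j),\theta_k\}\,\ln R}.$$

*(iii) If $\phi_k(i)>\phi_k(j)$, then $n>1$ and $m_k(j)\le4n\delta/\ln R$.*

*Proof.* All three statements are immediate if no agent is active. Otherwise the number $n'$ of active agents satisfies $1\le n'<n$. Inactive agents have $z_i=0$, so there are at most $n'+1<2n$ intervals. Those shorter than $1/(4n)$ have total length at most $1/2$, so $|G|\ge1/2$. Part (i) now follows from the definition.

If $m_k(i)\ge m_k(j)$, then $\ln(1+x)\le x$ gives
$$0\le z_i-z_j\le\log_R\frac{\max\{m_k(i),\theta_k\}}{\max\{m_k(j),\theta_k\}}\le\frac{\delta}{\max\{m_k(j),\theta_k\}\,\ln R}.$$
Part (ii) follows because $0\le\phi_k(i)-\phi_k(j)\le2(z_i-z_j)$. If $\phi_k(i)>\phi_k(j)$, then $[z_j,z_i]$ contains one of the intervals forming $G$. So $z_i-z_j\ge1/(4n)$, and the display gives (iii). ∎

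*Proof of Lemma 5.* For each level $k$, let $a_k\ge a_k'$ be the two numbers $\phi_k(i),\phi_k(j)$ in decreasing order. Let $M_k=\min\{m_k(i),m_k(j)\}$.

If neither agent ever stops, then $\Gamma_{ij}=0$. Otherwise, let $k$ be the first level at which one of them stops. Since the menus are nested,
$$\Gamma_{ij}\le M_k+\delta.\tag{5}$$
If $a_k=a_k'$, both agents stop, and either both or neither are served. Then $\Gamma_{ij}\le\delta$. If $a_k>a_k'$, the level is ordinary, and Lemma 12(iii) gives $n>1$ and $M_k\le4n\delta/\ln R$. This proves the two bounds that hold for every draw.

For the expectation, let $P_k=\prod_{l<k}(1-a_l)$ be the probability that both agents reach level $k$. The first stop occurs at $k$ with probability $P_ka_k$, so $\sum_kP_ka_k\le1$. For $\Gamma_{ij}$ to be positive, one of the following must happen at the level $k$ of the first stop.

1. Both agents are served at level $k$.
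2. Exactly one is served at level $k$. That is, $g(a_k')<\xi_k\le g(a_k)$.
3. One stops without being served and the other continues. That is, $\max\{a_k',g(a_k)\}<\xi_k\le a_k$.

**Cases 1 and 2.** The function $g$ is continuous and $g'(x)\le2x/\eta$ for $x\ne\eta$. Hence $g(a_k)-g(a_k')\le2a_k(a_k-a_k')/\eta$. Lemma 12(ii) gives $(a_k-a_k')M_k\le2\delta/\ln R$, and this holds trivially at the crowded level. By (5), the two cases together contribute at most
$$\delta+\sum_kP_k\big(g(a_k)-g(a_k')\big)M_k\le\delta+\frac{4\delta}{\eta\ln R}\sum_kP_ka_k\le\delta+\frac{4\delta}{\eta\ln R}.$$

**Case 3.** We bound the contribution of the outcomes in which $j$ is the agent who continues. In these outcomes $\Gamma_{ij}=Y_j$. Consider a level $k$ at which this can happen. Then $k$ is ordinary and $\phi_k(j)=a_k'<a_k$. Also $g(a_k)<a_k$, which forces $a_k<\eta\le1/2$.

Let $E_k$ be the event that $j$ stops at none of the levels $1,\dots,k$. Then
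$$\Pr[E_k]\ge P_k(1-a_k')\ge P_k/2.$$
On $E_k$, the value $Y_j$ is a function of the later draws only. The contribution of level $k$ is therefore at most
$$P_k(a_k-a_k')\,\mathbb E[Y_j\mid E_k]\le2(a_k-a_k')\,\mathbb E[Y_j\mathbf 1_{E_k}]\le\frac{4\delta}{\ln R}\,\mathbb E\left[\frac{Y_j\mathbf 1_{E_k}}{\max\{m_k(j),\theta_k\}}\right].$$
On $E_k$ we have $Y_j\le m_k(j)<R\theta_k$, by nesting and Lemma 12(i). Moreover, for every $y>0$,
$$\sum_{k:\,R\theta_k>y}\frac y{\max\{y,\theta_k\}}\le3.$$
Indeed, at most one $\theta_k$ lies in $(y/R,y]$, and the terms with $\theta_k>y$ sum to at most $R/(R-1)\le2$. Summing over $k$ thus gives at most $12\delta/\ln R$. The same bound holds when $i$ is the agent who continues.

Altogether, $\mathbb E\Gamma_{ij}\le\delta+(4/\eta+24)\delta/\ln R$. The lemma follows because $24\le12/\eta$. ∎

*Proof of Lemma 6.* We first prove the following claim.

**Claim.** *If $\phi_k(i)=1$ and $0<h\le\min\{m_k(i),R^2\theta_k\}$, then $\mathbb EY_i\ge(1-\eta)h$.*

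Let $\pi_l$ be the probability that $i$ stops at level $l$, so that $\sum_{l\le k}\pi_l=1$. Since $\pi_l\le\phi_l(i)$, she is served at level $l$ with probability
$$\pi_l\min\{1,\phi_l(i)/\eta\}\ge g(\pi_l).$$
For $l\le k$, her value at that level is $m_l(i)\ge h$. If $l<k$ and $\pi_l>0$, then $l$ is ordinary, and Lemma 12(i) also gives $m_l(i)>\theta_l\ge R^{k-l-2}h$. So her value is at least $\beta_lh$, where $\beta_l=\max\{1,R^{k-l-2}\}$. Note that $\sum_{l\le k}1/\beta_l\le4$.

For $\beta\ge1$ we have $\beta g(x)\ge x-\eta/(4\beta)$. This is clear for $x\ge\eta$. For $x<\eta$, the difference of the two sides is $(\beta/\eta)(x-\eta/(2\beta))^2$. Hence
$$\mathbb EY_i\ge h\sum_{l\le k}\beta_lg(\pi_l)\ge h\sum_{l\le k}\Big(\pi_l-\frac\eta{4\beta_l}\Big)\ge(1-\eta)h,$$
which proves the claim.

**Value.** Since $Y_i\ge0$, we may assume $h_i>0$. Choose $k_0\in[K]$ with $R\theta_{k_0}\le h_i<R^2\theta_{k_0}$, and let $k=\min\{k_0,k^*\}$. The facility defining $h_i$ costs at most $\alpha h_i<\alpha R^2\theta_k$, so $m_k(i)\ge h_i$. Also $\phi_k(i)=1$, either because $k$ is crowded or by Lemma 12(i). Apply the claim with $h=h_i$.

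**Cost.** An agent served at an ordinary level $k$ has $Y_i>\theta_k$, so her cost is at most $\alpha R^2Y_i$. If there is a crowded level, the total cost incurred there is at most $S\alpha R^2\theta_{k^*}$. The claim applies with $h=\theta_{k^*}$ to each of the at least $n$ agents active at that level, so $\sum_i\mathbb EY_i\ge n\theta_{k^*}/2$. The cost at the crowded level is therefore at most $\alpha R^2(2S/n)\sum_i\mathbb EY_i$. ∎

The lower bounds use a single facility. Write $w_i>0$ for agent $i$'s weight for it and $x_i$ for her probability of receiving it. With probability at least $|x_i-x_j|$, exactly one of $i$ and $j$ receives it, and their gap is then at least $\min\{w_i,w_j\}$. Hence (2) implies, for every $p\in[1,\infty]$,
$$|x_i-x_j|\le\Big(\frac{d(i,j)}{\gamma\min\{w_i,w_j\}}\Big)^p.\tag{6}$$

*Proof of Lemma 7.* We may assume $\gamma>\underline d$. Take one resource with $B_0=1$, and two types of weight $1$ at distance $\underline d$. The first type consumes nothing and the second consumes one unit. Each batch has one agent of the first type and $S-1$ of the second, so $\mathit{UNF}\ge T$.

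Over the whole horizon, the probabilities $x_i$ of the second type sum to at most $1$. By (6), those of the first type sum to at most $1+T(\underline d/\gamma)^p$. Thus $\mathit{FAIR}_p\le2+T(\underline d/\gamma)^p$, and we let $T\to\infty$. Since all weights equal $1$, the case $p=1$ of (6) already follows from (1). ∎

*Proof of Lemma 8.* For $a\in[S]$, let type $a$ have weight $w_a=(n/(n+a))^2$, and let $d(a,a')=|w_a-w_{a'}|$. Each batch contains one agent of each type, and $B_0=nT$. Serving the types $a\le n$ shows that $\mathit{UNF}\ge nT/4$. The total weight of a batch is at most $n^2\int_n^\infty x^{-2}\,dx=n$.

We have $w_a/w_{a+1}-1\le3/(n+a)$. Summing (6) along consecutive types shows that any two probabilities $x_i$ in a batch differ by at most
$$\Delta=\sum_{a\ge1}\Big(\frac3{\gamma(n+a)}\Big)^p.$$
If $p=\infty$, then $\Delta=0$ because $n\ge3/\gamma$. If $p<\infty$, the assumption on $n$ gives
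$$\Delta\le\frac n{p-1}\Big(\frac3{\gamma n}\Big)^p\le\frac n{(p-1)(p')^pS}\le\frac nS.$$
Let $\overline x_t$ be the average of the $x_i$ in batch $t$. The capacity constraint says that $\sum_t\overline x_t\le nT/S$. Therefore
$$\mathit{FAIR}_p\le\sum_tn(\overline x_t+\Delta)\le2Tn^2/S\le(8n/S)\,\mathit{UNF}.\qquad∎$$

## Appendix B: Proofs Omitted from Section 4

*Proof of Lemma 9.* Run Algorithm 1 on the net weights $w_i'=w_i-c$, with costs $c$ and parameters $\alpha=1/\epsilon$, $R=2$, $\eta=\epsilon$ and $n=2S$. Mark the quantities of this run with primes. No level is crowded, so an agent served at level $k$ has $Y_i'=m_k'(i)>\theta_k$.

We keep the level at which each agent is served, but change her choice within the menu. The new choice uses a perturbation in the manner of Kalai and Vempala (2005).

The costs in $A_k$ lie in $[0,4\theta_k/\epsilon]$. Divide this range into $J=\lceil4/\epsilon^2\rceil\le5/\epsilon^2$ equal bands, each of width at most $\epsilon\theta_k$. For each band, draw an independent uniform number in $[0,\epsilon\theta_k]$, common to all agents. Let $\tilde c(v)$ be the right endpoint of the band containing $c(v)$, plus that band's random number. Then
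$$c(v)\le\tilde c(v)\le c(v)+2\epsilon\theta_k\le5\theta_k/\epsilon.$$
An agent served at level $k$ receives a facility $v_i\in A_k$ that maximizes $w_i-\tilde c$. Let $Y_i$ be her resulting value.

**Profit.** A served agent contributes
$$w_i(v_i)-c(v_i)\ge m_k'(i)-2\epsilon\theta_k\ge(1-2\epsilon)Y_i'.$$
By Lemma 6, agent $i$ contributes at least $(1-3\epsilon)h_i'$ in expectation. Now let $v$ maximize $(1-3\epsilon)w_i-c$. Then $c(v)\le(1-3\epsilon)w_i(v)$, so $w_i'(v)\ge\epsilon c(v)$, and hence $w_i'(v)\le h_i'$. It follows that
$$(1-3\epsilon)w_i(v)-c(v)\le(1-3\epsilon)w_i'(v)\le(1-3\epsilon)h_i'.$$
This is the required profit bound.

**Agents not served at the same level.** A served agent has $0\le Y_i\le m_k'(i)+4\theta_k/\epsilon\le5Y_i'/\epsilon$, and an unserved agent has $Y_i=Y_i'=0$. So in this case $|Y_i-Y_j|\le5\Gamma_{ij}'/\epsilon$. Since $\|w_i'-w_j'\|_\infty=\delta$, Lemma 5 bounds the contribution to the expected gap by $(5/\epsilon)(1+24/\epsilon)\delta$.

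**Agents served at the same level.** Condition on both agents being served at level $k$. This event is independent of the band draws. Their maxima of $w-\tilde c$ differ by at most $\delta$, so
$$|Y_i-Y_j|\le\delta+|\tilde c(v_i)-\tilde c(v_j)|.$$
The last term is zero if they choose the same band, and at most $5\theta_k/\epsilon$ otherwise.

Score each nonempty band by the maximum of $w_i-\tilde c$ over its facilities. If the agents choose different bands, then $i$'s best score exceeds her second-best score by at most $2\delta$. Fix a band and all the other draws. For that band to win by a margin in $[0,2\delta]$, its own draw must lie in an interval of length $2\delta$. By a union bound, the agents choose different bands with probability at most $2J\delta/(\epsilon\theta_k)$. The conditional expected gap is thus at most $\delta+10J\delta/\epsilon^2\le\delta+50\delta/\epsilon^4$.

Adding the two cases and using $\epsilon\le1/4$ gives $\mathbb E|Y_i-Y_j|\le60\delta/\epsilon^4$. ∎

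## Appendix C: Proofs Omitted from Section 5

*Proof of Lemma 10.* A fair lottery supplies a coupling for each pair. Conversely, suppose that the pairwise couplings exist. For each agent $i$, divide $[0,1]$ into consecutive intervals of lengths $x_i(v)$, ordered by increasing $w_i(v)$. Draw one uniform number, and give each agent the facility whose interval contains it.

This couples every pair of values monotonically. Among all couplings of two finitely supported laws on the line, the monotone one minimizes $\mathbb E\psi(Y_i-Y_j)$ for every nonnegative convex $\psi$ (Santambrogio, 2015, Theorem 2.9). It therefore minimizes $\|Y_i-Y_j\|_p$ for every finite $p$, and for $p=\infty$ by taking limits. So (2) holds for all pairs at once.

A coupling of $x_i$ and $x_j$ is a nonnegative matrix $Q$ on $V_0\times V_0$ with these row and column sums. For finite $p$, condition (2) is the linear inequality
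$$\sum_{v,v'}Q_{vv'}\,|w_i(v)-w_j(v')|^p\le(d(i,j)/\gamma)^p.$$
For $p=\infty$, it requires $Q_{vv'}=0$ whenever $\gamma|w_i(v)-w_j(v')|>d(i,j)$. Profit is linear in the marginals, which gives the linear program. ∎

*Proof of Proposition 11.* Use the types from the proof of Lemma 8 with $n=\lceil S^{1/p}\rceil$. Let $F$ be uniform on them, and let $B_0=nT$. Implied constants below depend only on $p$ and $\gamma$.

The number $X$ of arrivals with type at most $n$ is binomial with mean $nT$. Therefore
$$\mathbb E[\mathit{UNF}]\ge\tfrac14\,\mathbb E\min\{X,nT\}=\tfrac14\big(nT-\tfrac12\mathbb E|X-nT|\big)\ge\tfrac14\big(nT-\tfrac12\sqrt{nT}\big)\ge nT/8.$$

Fix a batch $t$. For $a\in[S]$, let $L_a$ be the least $l\ge1$ such that type $a+l$ is present in the batch, and let $L_a=0$ if there is none. For $1\le l\le S-a$,
$$\Pr[L_a=l]\le(1-(l-1)/S)^S\le e^{1-l},$$
so $\mathbb EL_a^{2p}=O(1)$. Also $w_a/w_{a+l}-1\le3l^2/(n+a)$. By (6), agents of the same type have the same $x_i$, and any two $x_i$ in the batch differ by at most
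$$\Delta_t=\sum_a\Big(\frac{3L_a^2}{\gamma(n+a)}\Big)^p,\qquad\text{where}\qquad\mathbb E\Delta_t=O(n^{1-p})=O(n/S).$$

The total weight $\Sigma_t$ of the batch is a sum of independent variables in $[0,1]$, and its mean is at most $n$. Thus $\mathbb Ee^{\Sigma_t}\le e^{(e-1)n}$, and $\Pr[\Sigma_t>3n]\le e^{-n}$.

Under any fair lottery, the value of the batch is at most $3n(\overline x_t+\Delta_t)+S\,\mathbf 1\{\Sigma_t>3n\}$. For every arrival sequence, the capacity constraint gives $\sum_t\overline x_t\le nT/S$. Hence
$$\mathit{FLU}_p(F)\le O(Tn^2/S)+TSe^{-n}=O(Tn^2/S),$$
where the last step uses $S\le n^p$. Dividing by $nT/8$ gives $O(n/S)=O(S^{1/p-1})$. ∎
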